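# Divergence of the Strong Disorder Expansion for Random Fibonacci Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the recurrence $x_{n+1}=x_n\pm\beta x_{n-1}$ with independent fair signs, Sire and Krapivsky expanded the Lyapunov exponent as $\frac12\ln\beta+\sum_k a_k\beta^{-k}$. We prove that this series diverges for every $\beta$. Its Borel transform $\sum_k a_kt^{2k}/(2k)!$ converges near the origin, and we locate exactly its first singularity on the positive axis, at $t\approx3.197$. Suitably truncated, the series gives the exponent with error $O(e^{-c\sqrt\beta})$. We also prove that every $a_k$ is a polynomial in $[\Gamma(3/4)/\Gamma(1/4)]^2$ with rational coefficients.

## I. Introduction

The Fibonacci numbers grow like powers of the golden ratio. If a coin decides at each step whether to add or subtract, the growth remains exponential [1], at a rate determined by Viswanath [2]. Embree and Trefethen [3] placed this problem in the family
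$$x_{n+1}=x_n+\epsilon_n\beta x_{n-1},\tag{1}$$
where the signs $\epsilon_n=\pm1$ are independent and equally likely. Their computations suggest that the Lyapunov exponent $\lambda(\beta)=\lim n^{-1}\ln|(x_n,x_{n-1})|$ is a fractal function of $\beta$. Explicit integral formulas are known for $\beta\le1/4$ and for a discrete set of values up to $\beta=1$ [4].

For large $\beta$, Sire and Krapivsky [5] obtained the formal expansion
$$\lambda(\beta)\sim\tfrac12\ln\beta+\sum_{k\ge1}a_k\beta^{-k},\qquad a_1=c_1=\left[\frac{\Gamma(3/4)}{\Gamma(1/4)}\right]^2 .\tag{2}$$
They computed four coefficients and left open whether the series converges. They also suggested that all $a_k$ are rational polynomials in $c_1$. We settle both questions. Put
$$\Lambda(t)=\sum_{k\ge1}\frac{a_kt^{2k}}{(2k)!},\qquad S=\int_0^\pi\operatorname{arsinh}\frac{\operatorname{arsinh}(\sin r)}{r}\,dr\approx1.599 .$$

**Theorem.**

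1. *There is a constant $C$ such that $|a_N|\le C^N(2N)!$ and*
$$\Big|\lambda(\beta)-\tfrac12\ln\beta-\sum_{k=1}^Na_k\beta^{-k}\Big|\le C^N(2N)!\,\beta^{-N-1}\qquad(N\ge1,\ \beta\ge1).$$
2. *Each $a_k$ is a polynomial in $c_1$ of degree at most $k$ with rational coefficients.*
3. *$\Lambda$ continues analytically along $[0,2S)$ and is singular at $2S$. Hence*
$$\limsup_{k\to\infty}\left(\frac{|a_k|}{(2k)!}\right)^{1/2k}\ge\frac1{2S},$$
*and the series (2) diverges for every $\beta$.*

Taking $N$ to be a small multiple of $\sqrt\beta$ in part 1 gives an error $O(e^{-c\sqrt\beta})$. Part 3 shows that the factor $(2N)!$ is optimal, and that $\lambda-\frac12\ln\beta$ is not analytic at $\beta=\infty$.

Equation (1) is equivalent to the Anderson model with potential $\pm\beta^{-1/2}$ at the band centre. There the leading term is the anomaly of Kappus and Wegner [6] and Derrida and Gardner [7]. Bovier and Klein [8] studied the formal series to all orders, and Campanino and Klein [9] justified it for regular distributions. The closest rigorous result is that of Sadel and Schulz-Baldes [10]. It allows discrete disorder and yields an expansion to each fixed order, but does not control the dependence on the order.

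In Sec. II we prove parts 1 and 2, using the telescoping argument of [10] and Nagumo's induction [11]. In Sec. III we continue a Borel transform analytically by adapting Zerner's method [12]. In Sec. IV we express the singularity of $\Lambda$ through a Wronskian of definite sign. That step draws on Wigner's $2n+1$ rule, on the link between large orders and tunnelling [13, 14], and on exponential weights as used in [15]. Open questions are listed in Sec. V.

## II. Perturbation Theory

### A. A functional equation

Put $\delta=\beta^{-1/2}$. Define signs by $e_0=e_1=1$ and $e_{n+1}=-\epsilon_ne_{n-1}$. Then $y_n=e_n\delta^nx_n$ satisfies $y_{n+1}=\pm\delta y_n-y_{n-1}$, where the new signs $e_{n+1}e_n$ are again independent and fair. Let
$$Ag(x)=\tfrac12[g(x+\delta)+g(x-\delta)],\qquad Jg(x)=g(-1/x),\qquad s=(A-1)\ln(x+i).$$
The Riccati variable $x=y_n/y_{n-1}$ is a Markov chain with transition operator $JA$. Given $x$, the next increment of $\ln|(y_n,y_{n-1})|$ has mean $\operatorname{Re}Js(x)$.

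We seek formal series $f=\sum f_k\delta^k$ and $\gamma=\sum\gamma_k\delta^k$, with constant $\gamma_k$, such that
$$(A-J)f+s=\gamma,\qquad f(i)=0.\tag{3}$$
Applying $(JA+1)J$ gives
$$\mathcal Lf=2\gamma-(1+JA)Js,\qquad \mathcal L=(JA)^2-1=\sum_{j\ge2}\delta^jL_j .\tag{4}$$

We use the coordinates
$$w=\frac{1+ix}{x+i}=e^\ell,\qquad \ell=u+iv,\qquad \ell_0=\ln(1+\sqrt2).$$
The real line becomes $|w|=1$, the points $x=i,\pm1$ become $w=0,\pm1$, and $J$ becomes $w\mapsto-w$. Moreover,
$$A=\cosh[\delta(i-\sinh\ell)\partial_\ell],\qquad JAJ=\cosh[\delta(i+\sinh\ell)\partial_\ell].\tag{5}$$

In any local coordinate $y$, both $A=\sum\delta^jA_j$ and $\mathcal L+1$ are averages of substitutions $g(y)\mapsto g(y+\delta\nu(y,\delta))$ with $\nu$ holomorphic. Cauchy's inequality in $\delta$ gives, for small $\rho$,
$$|A_jg(y)|,\ |L_jg(y)|\le(C/\rho)^j\sup_{|y'-y|\le\rho}|g(y')|.\tag{6}$$
Differentiating twice in $\delta$ first, we also get
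$$|L_jg(y)|\le C(C/\rho)^{j-2}\sup_{|y'-y|\le\rho}(|g'|+|g''|).\tag{7}$$

By (5), $2L_2=(\sqrt q\,\partial_w)^2$ with $q=(w^4-6w^2+1)/2$. The zeros of $q$ are $\pm e^{\pm\ell_0}$. For holomorphic $h$ and constant $c$, the solutions of $2L_2g=h-c$ that are holomorphic at $e^{-\ell_0}$ are given by
$$g'(w)=q^{-1/2}\int_{e^{-\ell_0}}^w(h-c)\,q^{-1/2}.\tag{8}$$
They are also holomorphic at $-e^{-\ell_0}$ exactly when $c$ is the mean of $h$ over $[-e^{-\ell_0},e^{-\ell_0}]$ with the positive weight $q^{-1/2}$.

Thus (4) has a unique formal solution that vanishes at $w=0$ and has coefficients holomorphic in $|w|<e^{\ell_0}$. By uniqueness it is even in $\delta$, $f(-\bar x)=\overline{f(x)}$, and $\gamma$ is real. It also solves (3). Indeed, $(JA-1)f+Js-\gamma$ is killed by $JA+1$, hence by $\mathcal L$. It is therefore constant, and so it is zero.

### B. Upper bounds

The Borel transform of $\sum g_k\delta^k$ is $\sum g_kt^k/k!$.

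**Lemma 1.** *Suppose that, whenever $0\le\tau<\tau+\rho\le\tau_1$,*
$$N_k(\tau)\le M\Big(\frac{3C(k+1)}{\tau_1}\Big)^k+\sum_{j=1}^k(C/\rho)^jN_{k-j}(\tau+\rho).$$
*Then $N_k(\tau)\le2M[3C(k+1)/(\tau_1-\tau)]^k$.*

*Proof.* Use induction with $\rho=(\tau_1-\tau)/(k+1)$. The $j$th term of the sum is at most $3^{-j}$ times the asserted bound. ∎

Let $K$ be a disc $|w|\le R$ with $e^{-\ell_0}<R<e^{\ell_0}$. We may attach to it an arc avoiding the zeros of $q$. Let $K_\tau$, $0\le\tau\le\tau_1$, be its small $\tau$-neighbourhoods, regarded as simply connected surfaces over the plane.

**Lemma 2.** *Let $g$ be a formal series with coefficients holomorphic near $K_{\tau_1}$ and vanishing at $w=0$. Suppose $\mathcal Lg=c+h$, where $c$ is a formal series of constants and $h$ converges. Then the Borel transforms of $g$ and $c$ converge on $K\times\{|t|<\varepsilon\}$, where $\varepsilon>0$ depends only on $K$ and $\tau_1$.*

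*Proof.* We have $L_2g_k-c_{k+2}=h_{k+2}-\sum_{j\ge1}L_{j+2}g_{k-j}$. By (8) and the maximum principle,
$$N_k(\tau)=|c_{k+2}|+\sup_{K_\tau}(|g_k|+|g_k'|+|g_k''|)$$
is at most a constant times the supremum of the right side on $K_\tau$. Now use (7) and Lemma 1. The series $h$ affects only $M$. ∎

In particular $|\gamma_k|$ and $\sup_{|w|=1}|f_k|$ are at most $C^{k+1}k!$. Consider
$$\mathcal L\sum_{k<2N}f_k\delta^k+(1+JA)Js-2\sum_{k\le2N}\gamma_k\delta^k .$$
For $|w|=1$ this is holomorphic in a fixed $\delta$-disc, is bounded by $C^N(2N)!$, and vanishes to order $2N+2$. By Schwarz's lemma it is at most $C^N(2N)!\,\delta^{2N+2}$.

Average its real part along the two-step chain. The first term telescopes, and the second gives $2\lambda-\ln\beta$. This proves part 1 for small $\delta$, with $a_k=\gamma_{2k}$. Enlarging $C$ covers all $\delta\le1$. We check next that these are the coefficients of [5].

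### C. The coefficients

The series $F=\ln(x+i)+f$ satisfies $(A-J)F=\gamma+\ln(x/i)$. On the real line put $m=-\pi^{-1}\operatorname{Im}F'$. This is an even formal density of mass one, with coefficients smooth on the circle. It obeys $Am=\tilde Jm$, where $\tilde Jm(x)=x^{-2}m(-1/x)$. Hence $P=\tilde Jm=\sum P_j\delta^{2j}$ solves $P=A\tilde JP$, the equation for the invariant distribution in [5].

Integrating (3) against $m$ gives
$$\gamma=\int m\operatorname{Re}s\,dx=\int(P-m)\ln|x+i|\,dx .$$
Since $P-m$ is odd under $\tilde J$, this equals $\frac12\int(P-m)\ln|x|\,dx$. Therefore
$$\gamma=\int P\ln|x|\,dx=-\frac12\sum_{j\ge1}\frac{\delta^{2j}}{(2j)!}\int m^{(2j-1)}(x)\,\frac{dx}x.\tag{9}$$
The first expression is the definition used in [5].

With $D=d/dx$ we have $P=\cosh(\delta D)\cosh(\delta Dx^2)P$. Take the coefficient of $\delta^{2j+2}$ and integrate once. The constant of integration vanishes by parity, so
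$$(1+x^4)P_j'+2x^3P_j=E_j .$$
Here $E_j$ is odd, and is obtained from $P_0,\dots,P_{j-1}$ by differential operators with coefficients in $\mathbb Q[x]$. In particular $P_0\propto(1+x^4)^{-1/2}$.

Let $\mathcal R$ be the $\mathbb Q$-span of the functions $x^{2n}(1+x^4)^{-n'}$ with $0\le n\le2n'$. It is stable under $x\mapsto1/x$. In terms of Euler's beta function,
$$\int\frac{x^{2n}P_0\,dx}{(1+x^4)^{n'}}=\frac{\mathrm B\big(\frac{2n+1}4,\,n'+\frac{1-2n}4\big)}{\mathrm B(\frac14,\frac14)}.\tag{10}$$
This lies in $\mathbb Q$ for even $n$ and in $\mathbb Qc_1$ for odd $n$.

We claim that $P_j/P_0\in\sum_{n\le j}c_1^n\mathcal R$. Assume this for smaller indices. Then $(P_j/P_0)'=E_j/[(1+x^4)P_0]$ is an odd rational function with a bounded primitive. Partial fractions in $x^2$ give
$$P_j/P_0=R_j+\kappa\arctan x^2+\text{const},\qquad R_j\in\textstyle\sum_{n<j}c_1^n\mathcal R .$$
The equation $P=A\tilde JP$ expresses $P_j-\tilde JP_j$ through earlier coefficients, so it is a rational function times $P_0$. Since $\tilde JP_0=P_0$ and $\arctan x^2-\arctan x^{-2}$ is not rational, $\kappa=0$. The constant equals $-\int R_jP_0$, and (10) completes the induction.

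The coefficient $a_k$ in (9) involves only $P_0,\dots,P_{k-1}$. One more use of (10) proves part 2.

## III. The Borel Plane

### A. Generalities

Let $B(w,t)$ be the Borel transform of $f$; we also write $B(\ell,t)$. Call $(w,t)$ *regular* if $B$ continues analytically to a neighbourhood of $\{w\}\times[0,t]$. The regular points form an open set.

Multiplication by $\delta$ becomes the operator $I=\int_0^t$. Modulo entire functions of exponential type in $t$, equations (3) and (4) become
$$\sum_jA_jI^jB-JB=\Lambda,\qquad\sum_jL_jI^jB=2\Lambda.\tag{11}$$
By (6), these sums converge at every regular point. In particular, $\Lambda$ continues to every $t$ that is regular at $w=0$.

We can re-expand about an affine function $t=h(\ell)$ whose graph consists of regular points. Moving the base point of $I$ to $h$ changes $I^jB$ by $\int_0^h(t-\tau)^{j-1}B\,d\tau/(j-1)!$. By (6), this changes (11) by an entire function of exponential type. Hence $G=\sum_k\delta^k\partial_t^kB(\ell,h(\ell))$ satisfies
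$$e^{h/\delta}\mathcal Le^{-h/\delta}G=2\sum_k\delta^k\Lambda^{(k)}(h)+\text{a convergent series}.\tag{12}$$
The coefficients of the conjugated operator again obey bounds of the form (6). If $h'=\alpha$, then by (5) its term of order $\delta^0$ is multiplication by
$$\sigma(\ell,\alpha)=\sinh^2(\alpha\sinh\ell)-\sin^2\alpha .$$

A *root* at $\ell$ is a nonzero $\alpha$ with $\sigma(\ell,\alpha)=0$. Roots come in pairs $\pm\alpha$. Where $\sinh^2\ell\ne1$, the set consisting of their reciprocals and $0$ is compact and varies continuously with $\ell$.

**Lemma 3.** *Let $\Omega$ be an open set of regular points whose nonempty $t$-fibres are convex neighbourhoods of $0$. Let $(\ell_1,t_1)$, with $t_1\neq0$, be a smooth boundary point over a nonempty fibre, with complex tangent $dt=\alpha\,d\ell$. If $\sigma(\ell_1,\alpha)\ne0$ and $\Lambda$ is holomorphic near $[0,t_1]$, then $(\ell_1,t_1)$ is regular.*

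*Proof.* The graph of $h=(1-\varepsilon)t_1+\alpha(\ell-\ell_1)$ lies in $\Omega$ for $|\ell-\ell_1|\le c\sqrt\varepsilon$. Solve (12) recursively by dividing by $\sigma$. Lemma 1 applies to the sup norms on concentric discs, with $\tau_1$ of order $\sqrt\varepsilon$ and $C$ independent of $\varepsilon$. Thus $B$ is holomorphic for $\ell$ near $\ell_1$ and $|t-h(\ell)|<c'\sqrt\varepsilon$. For small $\varepsilon$ this includes $t_1$. ∎

For a real function $\varphi$ write $\partial\varphi=\varphi_u-i\varphi_v$.

**Lemma 4.** *Let $\theta$ be real. Let $\varphi$ be Lipschitz on $|w|\le e^{\ell_0}$, zero on the boundary, and constant for $u\le-\ell_0/2$. Suppose that almost everywhere $\varphi_u\le0$ and*
$$\operatorname{Re}(e^{i\theta}\partial\varphi/\alpha)\le1\quad\text{for every root }\alpha.\tag{13}$$
*Then $(w,re^{i\theta})$ is regular for $0\le r<\varphi(w)$.*

*Proof.* Condition (13) is convex in $\partial\varphi$. Mollify $\varphi$ on a fine scale, multiply by $1-\kappa$, and subtract $\kappa+\kappa'|w|^2$, where $0<\kappa'\ll\kappa\ll1$. It suffices to treat this new $\varphi$.

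The set $\{\varphi\ge0\}$ is now compact in the open disc. On its part with $u\ge-0.8\ell_0$ we have $\partial\varphi\ne0$, and (13) is strict. Strictness means that the closed disc with diameter $[0,e^{i\theta}\partial\varphi]$ contains no root.

Let $E$ be the interior of a thin ellipse with foci $0$ and $e^{i\theta}$, and let $H$ be its support function. Put
$$\Omega_\tau=\{\varphi>0,\ t\in\tau\varphi E\},\qquad0<\tau\le1 .$$
By Lemma 2, $\Omega_\tau$ consists of regular points for small $\tau$. It is enough to show that whenever this holds for $\Omega_\tau$, it holds for its closure.

For $u\le-0.6\ell_0$, the function $\varphi$ is constant to within $\kappa'$. Apply Lemma 2 to (12) with constant $h$. This enlarges the fibres over $u\le-0.7\ell_0$ by a fixed amount, which covers their closures if $\kappa'$ is small. It also continues $\Lambda$ past the closure of the largest fibre.

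For $u\ge-0.8\ell_0$ and $\varphi>0$, take a boundary point where the fibre has outer normal $e^{i\psi}$. The complex tangent has slope $\tau e^{i\psi}H(\psi)\partial\varphi$. This is nonzero, and for thin $E$ it lies arbitrarily close to the root-free disc above. Lemma 3 therefore applies. Finally, points with $\varphi=0$ have $t=0$ and are regular. ∎

### B. The roots

The function $b(r)=\operatorname{arsinh}(\sin r)$ has $b''<0$ on $(0,\pi)$. Hence $u_r$, defined by $\sinh u_r=b(r)/r$, decreases from $\ell_0$ to $0$ with nonzero derivative as $r$ runs through $(0,\pi]$. Let $p(u)$ be the inverse function. Its analytic continuation $p(\ell)$ is a root. Put
$$\chi(\ell)=\int_\ell^{\ell_0}p,\qquad\text{so that }\chi(0)=S.$$
Near $0$,
$$p(\ell)=\frac\pi{1+\ell}+O(\ell^3),\qquad\chi(\ell)=S-\pi\ell+\frac\pi2\ell^2+O(\ell^3).\tag{14}$$
Near $\ell_0$, with $\zeta=\ell_0-\ell$, the functions $p^2$ and $\chi^2$ are holomorphic and
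$$p^2\sim3\sqrt2\,\zeta,\qquad\chi^2\sim\tfrac{4\sqrt2}3\zeta^3.\tag{15}$$
The root $p(u)$ is simple for $0<u<\ell_0$. At $\ell=0$ it is double, and it splits into $p(\ell)$ and $p(-\ell)$.

**Lemma 5.** *If $|u|<\ell_0$, every root satisfies $\operatorname{Re}(1/\alpha)\le1/p(|u|)$. Equality requires $\alpha=p(|u|)$, and either $v\in\pi\mathbb Z$, or $u=0$ and $v\in\frac\pi2+\pi\mathbb Z$.*

*Proof.* We may take $u\ge0$ and $\alpha=\alpha_1+i\alpha_2$ with $\alpha_2\ge0$. Put $z=\sinh\ell$, so that
$$|\operatorname{Re}z|=\sinh u\,|\cos v|,\qquad|z|\le\cosh u .$$
Suppose $\operatorname{Re}(1/\alpha)=1/r$ with $0<r\le p(u)$. Then $u_r\ge u$ and $|\alpha|^2=r\alpha_1$.

If $\alpha=\pi$, then $u=0$ and $z\in\{0,\pm i\}$, as stated. Otherwise $0<\alpha_1<\pi$, so $\operatorname{Re}\sin\alpha>0$. Thus $\sin\alpha=\sinh d$ for some $d=d_1+id_2$ with $d_1>0$ and $|d_2|<\pi/2$. Then $z=\pm(d+i\pi n)/\alpha$ for an integer $n$.

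*Case $n\ge0$.* Put $\tau=\alpha_2/\alpha_1$ and $\Pi(\xi)=\operatorname{Re}\xi+\tau\operatorname{Im}\xi=r\operatorname{Re}(\xi/\alpha)$. Since $\alpha_1+\tau\alpha_2=r$, concavity of the sine gives
$$\Pi(\sin\alpha)\ge\frac{\sinh\alpha_2}{\alpha_2}(\sin\alpha_1+\tau\alpha_2\cos\alpha_1)\ge\sin r,$$
strictly if $\alpha_2\ne0$. On the other hand,
$$\Pi(\sinh d)\le\frac{\sin d_2}{d_2}(\sinh d_1+\tau d_2\cosh d_1).$$
The last bracket is therefore nonnegative, which implies $d_1+\tau d_2>0$. By convexity the bracket is at most $\sinh\Pi(d)$. Hence $\Pi(d)\ge b(r)$, and $|\operatorname{Re}z|\ge\sinh u_r$. This forces $u_r=u$, $\alpha=r$ and $v\in\pi\mathbb Z$.

*Case $n<0$.* Now $|\alpha z|^2\ge d_1^2+(\pi-d_2)^2$. We show that $|z|>\cosh u_r$, which is impossible.

If $\alpha_1\ge\pi/2$, then $d_2\le0$. Also $\sinh d_1\ge\sin\alpha_1$, so $d_1\ge b(\alpha_1)\ge\alpha_1\sinh u_r$. Since $\pi^2\ge r^2\ge|\alpha|^2+\alpha_2^2$ and $\sinh u_r<1$, we get $|z|>\cosh u_r$. The inequality is strict because either $\alpha_2\ne0$ or $r<\pi$.

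If $\alpha_1<\pi/2$, then $\tan d_2=\tanh d_1\tanh\alpha_2\cot\alpha_1$, so $d_2\le\pi/2-\alpha_1$. Thus $(\pi-d_2)^2\ge2\pi\alpha_1\ge2|\alpha|^2$, and $|z|^2\ge2>\cosh^2u_r$. ∎

### C. Continuation to $t=S$

Write $\chi_\theta=e^{-i\theta}\chi$, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**Lemma 6.**

(a) *For $|w|=1$, the points with $0\le t<S$ are regular. So is $t=S$ if $w\ne\pm1$.*

(b) *There are $\omega,\theta_0,\varepsilon_0>0$ and $S'>S$ with the following properties. Let $|\theta|\le\theta_0$, $0\le\varepsilon\le\varepsilon_0$, and $\ell\in\mathcal T=\{-\omega\le u<\ell_0,\ |v|\le\omega(\ell_0-u)\}$. Then $(\ell,re^{i\theta})$ and $(\ell+i\pi,re^{i\theta})$ are regular for*
$$0\le r<\varphi_1(\ell):=\operatorname{Re}\chi_\theta+\varepsilon|\operatorname{Im}\chi_\theta|-6(6\varepsilon^2-u)_+^2 .$$
*Also, $\Lambda$ is holomorphic for $|\arg t|\le\theta_0$, $|t|<S'$.*

*Proof.* Put $\varphi_0(u)=\int_u^{\ell_0}p(|u'|)\,du'$ and fix $S'$ with $S<S'<\varphi_0(-\ell_0/2)$. Before applying Lemma 4, we cap each function below at $S'$ and give it the value $S'$ for $u\le-\ell_0/2$. By Lemma 5, $\varphi_0$ satisfies (13) with $\theta=0$.

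(a) Take $\varphi_0+\kappa g(u)h(v)$. Here $g$ is nonincreasing, equal to $1$ for $u\le\ell_0/3$ and to $0$ for $u\ge2\ell_0/3$. The function $h\ge0$ is $\pi$-periodic, vanishes near $\pi\mathbb Z$, and equals $1$ outside an arbitrarily small neighbourhood of $\pi\mathbb Z$. The gradient of $gh$ is supported where Lemma 5 is strict, so (13) holds for small $\kappa>0$.

(b) The ratio $p(|u|)/|\alpha|$ is bounded over all roots for $-\ell_0/2\le u<\ell_0$; near $\sinh\ell=\pm1$ this follows from (15). Hence $(1-C|\theta|)\varphi_0$ satisfies (13).

We check (13) for $\varphi_1$ in $\mathcal T$. Almost everywhere
$$-e^{i\theta}\partial\varphi_1=(1\pm i\varepsilon)p(\ell)-12e^{i\theta}(6\varepsilon^2-u)_+,\tag{16}$$
and in particular $\partial_u\varphi_1<0$. For the root $p(\ell)$, condition (13) is immediate. For the root $p(-\ell)$ with $\ell$ near $0$, (14) gives
$$\operatorname{Re}\frac{(1\pm i\varepsilon)p(\ell)}{p(-\ell)}\le1-2u+|u|-v^2+3\varepsilon|v|\le1+3(6\varepsilon^2-u)_+ .$$
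The last term of (16) removes the excess, because $12/\pi>3$. All remaining roots satisfy $\operatorname{Re}(p/\alpha)\le1-c$ on $[0,\ell_0)$, by Lemma 5, (15) and compactness. This margin survives in $\mathcal T$ when $\omega$ and $\varepsilon$ are small.

Next let $\Delta=\ell_0-u$. Since $\chi''(u)\ge c\Delta^{-1/2}$ and $|\chi''''|\le C\Delta^{-5/2}$, we have
$$\operatorname{Re}\chi(\ell)\le\chi(u)-cv^2\Delta^{-1/2}\quad\text{in }\mathcal T .$$
Also $|\chi|\le C\Delta^{3/2}$ and $\varphi_0=\chi(u)-\pi u_-^2+O(u_-^3)$. So if $\theta_0,\varepsilon_0\ll\omega^2$, then $\varphi_1\le(1-C|\theta|)\varphi_0$ on $\partial\mathcal T$. Take the maximum of these two functions in $\mathcal T$, the second function elsewhere, and make the result $\pi$-periodic in $v$. Lemma 4 gives (b). ∎

### D. A singular point

**Lemma 7.** *The point $(\ell,t)=(0,S)$ is not regular.*

*Proof.* Suppose it is. Then $(u_1,\chi(u_1))$ is regular for small $u_1>0$. Fix $u_2<\ell_0$ close to $\ell_0$.

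*Step 1: transport along $[u_1,u_2]$.* Use Lemma 6(b) with $\varepsilon=0$. For small $\tau>0$ and $\ell$ in a thin complex neighbourhood of $[u_1,u_2]$, the function $\kappa\mapsto B(\ell,\kappa\chi(\ell))$ is holomorphic on $|\kappa-1+\tau|\le\tau$, except possibly at $\kappa=1$. Its $k$th Taylor coefficient at $1-\tau$, multiplied by $\tau^k$, is holomorphic in $\ell$. This quantity is at most $e^{o(k)}$ throughout, and exponentially small near $u_1$. By the two-constants theorem it is exponentially small near $u_2$. So $(u_2,\chi(u_2))$ is regular.

*Step 2: the form of $f$ near $\ell_0$.* The point $\ell_0$ is $x=e^{-i\pi/4}$. The identity $F'(x)=\overline{F'(\bar x)}-2\pi i\,m(x)$ and Sec. II C show that
$$f=f^{\rm hol}+\sum_j\Psi_j\delta^{2j}.$$
Here $f^{\rm hol}$ has coefficients holomorphic at $\zeta=0$, and each $\zeta^{-1/2}\Psi_j$ is meromorphic. Moreover $\Psi_0\sim\kappa_0\zeta^{1/2}$ with $\kappa_0\neq0$.

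By Lemma 2, $B$ converges for $|t|<2c_0$ on both sheets over a small curve $|\chi|=\text{const}$, for some $c_0>0$. By the maximum principle, the Borel transform of $f^{\rm hol}$ does so inside that curve. We may assume that $\Lambda$ also converges for $|t|<2c_0$.

*Step 3: regular points near $\ell_0$.* On the double cover, inside that curve, consider the domains $|t|<\tau k(|\chi|)$ for $0<\tau\le1$. Here $k$ is smooth, $k<c_0$, $0<k'<1$, and $k$ vanishes at a small positive argument. Their complex tangents have slopes of modulus $\tau k'|p|$. These slopes are not zeros of $\sigma$, since $\pm p$ are the smallest roots near $\ell_0$. Lemma 2 covers the two edges of the annulus, so Lemma 3 lets $\tau$ increase to $1$.

Letting $k$ approach the identity near $0$, we find that all points with $|t|<|\chi|$ and $\zeta$ small are regular. At $t=\kappa\chi$ with $|\kappa|=1$ the slope is $-\kappa p$. By Lemma 3, these points are regular unless $\kappa=\pm1$.

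The functions $h_j=\zeta^{-1/2}\Psi_j\chi^{2j}/(2j)!$ are therefore at most $e^{o(j)}$ on the circle $|\zeta|=\ell_0-u_2$. By Step 1 and evenness in $t$, they are exponentially small on an arc of this circle.

*Step 4: the leading poles.* The series $\sum\Psi_j\delta^{2j}$ is killed by $\mathcal L$, because the right side of (4) is single-valued. To leading order at $\zeta=0$,
$$L_2\sim-2\sqrt2\,(\zeta\partial_\zeta^2+\tfrac12\partial_\zeta),\qquad L_4\sim\tfrac23\partial_\zeta^4 .$$
Since $L_j$ has order at most $j$, the higher operators give less singular terms. By induction $\Psi_j\sim\kappa_j\zeta^{1/2-3j}$, where
$$\frac{\kappa_j}{\kappa_{j-1}}=\frac{(3j-\frac32)(3j-\frac52)(3j-\frac72)}{9\sqrt2\,j}.$$
By (15), $h_j$ is holomorphic at $0$ and $h_j(0)/h_{j-1}(0)\to1$. But $\ln|h_j|$ is subharmonic, so Step 3 makes $h_j(0)$ exponentially small. This is a contradiction. ∎

## IV. Large Orders

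### A. A bilinear identity

For functions holomorphic in $|w|\le1$, let
$$\langle g,h\rangle=\frac1{2\pi i}\int_{\mathbb R}g'(x)\overline{h(x)}\,dx=\sum_nn\,\hat g_n\overline{\hat h_n},$$
where $\hat g_n,\hat h_n$ are the Taylor coefficients in $w$. Both $A$ and $J$ are symmetric for this form.

Up to a constant, $s=\frac12\sum_\pm\ln(1-w\bar w_\pm)$, where $w_\pm$ correspond to $x=i\pm\delta$. Hence $\langle g,s\rangle=g(i)-Ag(i)$. Evaluating (3) at $x=i$ gives $\gamma=s(i)-\langle f,s\rangle$.

Let a star indicate that $\delta$ is replaced by an independent real variable $\delta_*$. Pairing (3) with $f_*$, and its starred version with $f$, gives $\langle(A-A_*)f,f_*\rangle=\langle f,s_*\rangle-\langle s,f_*\rangle$. Consequently
$$\gamma-\gamma_*=(s-s_*)(i)-\langle f,s-s_*\rangle-\langle s-s_*,f_*\rangle-\langle(A-A_*)f,f_*\rangle .$$
Divide by $\delta-\delta_*$ and take the Borel transform in both variables:
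$$\Lambda'(t+t_*)=-\sum_{j,k\ge0}\big\langle A_{j+k+1}I^jB(t),\,I^kB(\bar t_*)\big\rangle+\mathcal E(t,t_*).\tag{17}$$
The remainder $\mathcal E$ is holomorphic whenever $t$ and $\bar t_*$ are regular for all $|w|=1$. It is a sum of three terms, each entire in at least one variable.

By Lemma 6(a), taking $t=t_*$ in (17) continues $\Lambda$ along $[0,2S)$. It remains to prove that $2S$ is singular.

### B. The difference of two Borel sums

Decrease $\theta_0$ if necessary, and put
$$\eta=\theta_0^2/5,\qquad T_\pm=(S+2\eta)(1\pm i\tan\theta_0).$$
Fix $0<r\ll\eta$ and let $|\ell|\le2r$. For small $\kappa>0$, consider the curve
$$t(\theta)=e^{i\theta}(\varphi_1-\kappa),\qquad|\theta|\le\theta_0,$$
where $\varphi_1$ is taken with $\varepsilon=6(|\theta|+|\ell|)$. By Lemma 6(b) it consists of regular points. For real $\psi$,
$$\operatorname{Re}[e^{i\psi}(t(\theta)-\chi)]=\sin(\theta+\psi)\operatorname{Im}\chi_\theta+\cos(\theta+\psi)\big[\varepsilon|\operatorname{Im}\chi_\theta|-6(6\varepsilon^2-u)_+^2-\kappa\big].$$
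Since $|\operatorname{Im}\chi_\theta|\ge|\theta|-4|\ell|$, for $|\psi|\le3|\ell|$ this is at least
$$|\theta|(|\theta|-4|\ell|)_+-C\theta^4-12u_-^2-C|\ell|^4-\kappa\ \ge\ -12u_-^2-C'|\ell|^4-\kappa.\tag{18}$$
At $\theta=\pm\theta_0$, the left side of (18) shows that $T_\pm$ are regular.

Near $w=\pm1$ we may therefore define
$$U_\mu=\frac1{2\pi i}\Big(\int_0^{T_+}-\int_0^{T_-}\Big)e^{-\mu t}B\,dt .$$
Move the path onto the curve $t(\theta)$, joined radially to $T_\pm$. By (18),
$$|U_\mu(\ell)|,\ |U_\mu(\ell+i\pi)|\le C_\kappa\exp\big[-\operatorname{Re}(\mu\chi)+|\mu|(12u_-^2+C|\ell|^4+\kappa)\big]\tag{19}$$
for $\mu$ within distance $1$ of the sector $|\arg\mu|\le3|\ell|$.

Apply the same transform to the first equation in (11), and integrate by parts. The right side is holomorphic on the triangle with vertices $0,T_\pm$, so its path can be moved to $[T_-,T_+]$. The boundary terms sum by (6). With $\delta=1/\mu$ we obtain
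$$(A-J)U_\mu=O(e^{-(S+\eta)|\mu|})\tag{20}$$
for large $\mu$ within distance $1$ of the positive axis.

### C. Reduction to a Wronskian

Choose $0<r_1\ll r$ and put $t_0=S-r_1$. By (14),
$$\operatorname{Re}[e^{i\psi}(\chi(iv)-t_0)]=r_1\cos\psi+\pi v\sin\psi-\tfrac\pi2v^2+O(v^3)\qquad(|\psi|\le3|v|).\tag{21}$$
For $\psi=2v$ and $0<|v|\le r$, this exceeds $r_1+4v^2$. Together with (18) and Lemma 6(a), it shows that for small $r_1$ the closed disc $|t-t_0|\le r_1$ is regular at every $w\ne\pm1$ of the unit circle. At $w=\pm1$ the open disc is regular.

Choose $v_1>0$ with $v_1^2\ll r_1$. Let $x_\pm$ correspond to $\ell=\pm iv_1$, and let $\mathcal N$ be the union of $[x_-,x_+]$ and its image under $J$. By (19) and (21), the following bounds hold on fixed complex neighbourhoods of the sets indicated:
$$|e^{\mu t_0}U_\mu|\le\begin{cases}Ce^{-(r_1-2v_1^2)|\mu|}&\text{on }\mathcal N,\text{ for }\mu\text{ within distance 1 of }\mathbb R_+,\\ Ce^{-(r_1+4v_1^2)|\mu|}&\text{at }x_\pm\text{ and }-1/x_\pm,\text{ for }\arg\mu=\pm2v_1.\end{cases}\tag{22}$$
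Note that $(r_1-2v_1^2)(r_1+4v_1^2)>r_1^2$ and $4v_1^2<\eta$.

Call a sequence *negligible* if it is $O(n!^2R^{-2n})$ for some $R>r_1$, and write $\equiv$ for equality up to such sequences. Let $G_k=\partial_t^kB(\cdot,t_0)$, where $\partial_t^{-1}=I$. Differentiating (17) $n$ times in each variable gives
$$\Lambda^{(2n+1)}(2t_0)\equiv-\sum_{j,k\ge0}\langle A_{j+k+1}G_{n-j},G_{n-k}\rangle.\tag{23}$$

The terms with $j>n$ or $k>n$ total $O(C^nn!)$, because $|G_{-k}|\le C^k/k!$. For the other terms we use the following bound. Suppose the functions in the two slots are holomorphic over a closed arc for $|t-t_0|\le R_1$ and $|t-t_0|\le R_2$, respectively. Then (6) and $(n-j)!\le n!/j!$ show that the arc contributes $O(n!^2(R_1R_2)^{-n})$. In particular, we may restrict the integral in (23) to $\mathcal N$.

Near $\mathcal N$, apply Cauchy's formula on the contour made of the curve $t(\theta)$ and the two radii. On the part from $T_-$ to $T_+$, write $(\tau-t)^{-1}=\int_0^\infty e^{-\mu(\tau-t)}d\mu$. For $t$ near $t_0$ and any $\mu_0$, this gives
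$$B=\int_{\mu_0}^\infty e^{\mu t}U_\mu\,d\mu+\big(\text{a function holomorphic for }|t-t_0|\le2r_1\big).\tag{24}$$
By the bound just stated, the second term contributes negligibly.

We may thus replace $G_k$ by $\int_{\mu_0}^\infty\mu^ke^{\mu t_0}U_\mu\,d\mu$. For $k<0$ this is $O(\mu_0^k)$. So for large $\mu_0$ the terms with $j>n$ or $k>n$ can be restored, again at a cost $O(C^nn!)$. Summing over $j$ and $k$ yields
$$\Lambda^{(2n+1)}(2t_0)\equiv-\frac1{2\pi i}\iint\frac{(\mu\mu_*)^ne^{(\mu+\mu_*)t_0}}{\delta-\delta_*}\int_{\mathcal N}\big((A-A_*)U\big)'V\,dx\,d\mu_*\,d\mu.\tag{25}$$
Here $\delta=1/\mu$, $\delta_*=1/\mu_*$, $U=U_\mu$ and $V(x)=\overline{U_{\bar\mu_*}(\bar x)}$. We let $\mu$ run over $[\mu_0+1,\infty)$, and let $\mu_*$ run from $\mu_0$ to $\mu_0+i$ and then to $\infty+i$. Thus $|\mu-\mu_*|\ge1$.

Define the Wronskian
$$W(x;\mu,\mu_*)=\Theta(x)+\Theta(-1/x),\qquad\Theta(x)=\frac12\int_{x-\delta_*}^x\big[U'(y+\delta_*)V(y)-U'(y)V(y+\delta_*)\big]dy .$$
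Then $\Theta'=(A_*U)'V-U'A_*V$. Since $\mathcal N$ is $J$-invariant,
$$\int_{\mathcal N}\Big[\big((A_*-J)U\big)'V-U'(A_*-J)V\Big]dx=W(x_+)-W(x_-).\tag{26}$$
By (20) and (22), the terms containing $(A-J)U$ or $(A_*-J)V$ contribute negligibly to (25). Hence
$$\Lambda^{(2n+1)}(2t_0)\equiv\frac1{2\pi i}\iint(\mu\mu_*)^{n+1}e^{(\mu+\mu_*)t_0}\,\frac{W(x_+)-W(x_-)}{\mu_*-\mu}\,d\mu_*\,d\mu .$$

In the $x_\pm$ term, rotate the $\mu_*$ contour towards $\arg\mu_*=\mp2v_1$, keeping its starting point fixed. The integrand decays throughout the rotation, by (19) and (21). By (22), both resulting double integrals are negligible. Only the $x_+$ contour crosses the pole $\mu_*=\mu$.

In the residue we may move $x_+$ to $1$, by (20), (22) and the analogue of (26) for $[1,x_+]$. Writing $W(\mu)=W(1;\mu,\mu)$, we arrive at
$$\Lambda^{(2n+1)}(2t_0)\equiv-\int_{\mu_0+1}^\infty\mu^{2n+2}e^{2\mu t_0}\,W(\mu)\,d\mu.\tag{27}$$

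### D. The sign of the Wronskian

For real $\mu=1/\delta$, put
$$\Phi(\ell)=20(v^2+u_-^2),\qquad M(\mu)=\max_{|\ell|\le r}|U_\mu(\ell)|\,e^{\mu(S-\pi u-\Phi)}.$$

**Lemma 8.** *For large $\mu$,*
$$-e^{2S\mu}\operatorname{Re}W(\mu)\ge c\,\mu^{-1/2}M(\mu)^2-Ce^{-\mu r^2/4}.$$

*Proof.* If $M<e^{-\mu r^2/8}$, this follows from Cauchy's inequality near $x=1$, and from (20) near $x=-1$. So assume $M\ge e^{-\mu r^2/8}$. By (14) and (19), the quantity being maximized is at most $C_\kappa e^{-\mu(|\ell|^2-\kappa)}$. The maximum is therefore attained at a point $\ell_\mu$ with $|\ell_\mu|<r/2$.

*The maximum is near $0$.* Put $\alpha=\pi+\partial\Phi(\ell_\mu)$. The function
$$\xi\mapsto e^{-\alpha\xi/\sqrt\delta}\,U_\mu(\ell_\mu+\sqrt\delta\,\xi)/U_\mu(\ell_\mu)$$
equals $1$ at $0$ and has modulus at most $e^{20|\xi|^2}$. It is thus $1+O(\xi^2)$. The operator $\mathcal L$ involves only displacements of size $O(\delta)$, so
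$$\mathcal LU_\mu(\ell_\mu)/U_\mu(\ell_\mu)=\sigma(\ell_\mu,\alpha)+O(\delta).$$
By (20), the left side is exponentially small. On the other hand,
$$\sigma(\ell,\pi+\partial\Phi)=\pi^2\ell^2-(\partial\Phi)^2+O(|\ell|^3),\qquad|\pi\ell\pm\partial\Phi|\ge\pi|\ell| .$$
Hence $\ell_\mu=O(\sqrt\delta)$.

*The limiting equation.* Write
$$U_\mu(\ell)=Me^{-\mu(S-\pi\ell)}\,Y_\mu(\ell/\sqrt\delta).$$
Then $|Y_\mu(\xi)|\le e^{\Phi(\xi)}$, with equality at a point of a fixed compact set. So the $Y_\mu$ form a normal family. Every limit $Y$ as $\mu\to\infty$ is entire, not identically zero, and bounded on $\mathbb R_+$.

In the variable $\xi$, after removing the factor $e^{\pi\ell/\delta}$, the arguments of the hyperbolic cosines in (5) become
$$i\pi+\sqrt\delta\,(i\partial_\xi\mp\pi\xi)+O(\delta).$$
Thus $A\to-1$ and $\delta^{-1}\mathcal L\to-\partial_\xi^2+\pi^2\xi^2$. By (20), $Y''=\pi^2\xi^2Y$. Being bounded on $\mathbb R_+$, $Y$ is the decaying solution, and so
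$$\operatorname{Re}\big(Y'(0)\overline{Y(0)}\big)=-\int_0^\infty\big(|Y'|^2+\pi^2\xi^2|Y|^2\big)d\xi<0.\tag{28}$$

*Evaluation of $W$.* For real $y=1+O(\delta)$, the shift $y\mapsto y+\delta$ multiplies $e^{\pi\ell/\delta}$ by $-1+O(\delta)$ and moves $\xi$ by $i\sqrt\delta+O(\delta^{3/2})$. In the integrand of $\Theta(1)$ the terms of order $1/\delta$ cancel, and we are left with
$$\Theta(1)=\pi\sqrt\delta\,M^2e^{-2S\mu}\Big[\operatorname{Re}\big(Y_\mu'(0)\overline{Y_\mu(0)}\big)+o(1)\Big].$$
By (20), $U_\mu(\ell+i\pi)$ has the same form as $U_\mu(\ell)$, with $-Y_\mu+o(1)$ in place of $Y_\mu$. Hence $\Theta(-1)$ has the same asymptotics. The lemma follows from (28) and compactness. ∎

### E. Proof of divergence

Suppose that $\Lambda$ continues analytically through $2S$. For small $r_1$ it is then holomorphic on the closed disc $|t-2t_0|\le2r_1$, so the left side of (27) is negligible. By Lemma 8, there is $R>r_1$ such that
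$$\int_{\mu_0}^\infty\mu^{2n+1}e^{-2r_1\mu}M(\mu)^2\,d\mu\le C\,(2n+1)!\,(2R)^{-2n}.$$
Multiply by $(2R')^{2n+1}/(2n+1)!$, where $r_1<R'<R$, and sum over $n$. This gives $\int^\infty e^{c\mu}M^2\,d\mu<\infty$ for some $c>0$.

By the Cauchy–Schwarz inequality and the definition of $M$, the integral in (24) now converges uniformly for $\ell$ near $0$ and $\operatorname{Re}t\le S+c/4$. So $(0,S)$ is regular, contrary to Lemma 7.

Hence $\Lambda$ is singular at $2S$, and its radius of convergence is at most $2S$. This proves part 3. ∎

## V. Discussion

The theorem applies equally to the Anderson model with fair $\pm\delta$ potential at energy zero. The weak disorder series for its Lyapunov exponent diverges, although the disorder is bounded.

We have shown that $2S$ is the first singularity of $\Lambda$ on the positive axis. We have not shown that it is the nearest singularity in the complex plane. That would turn the inequality in part 3 into an equality, and it would require a replacement for Lemma 5 in every direction.

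The four coefficients computed in [5] are positive, and so is the main term in (27). It would be interesting to know whether all $a_k$ are positive, and to determine their precise asymptotics.
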